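# A Short Analysis of Streaming k-Submodular Maximization under Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen and Thai (2020) gave two single-pass algorithms, DSTREAM and RSTREAM, that maximize a $k$-submodular function under a size constraint using a noisy oracle. We prove all four of their guarantees (two algorithms, monotone and non-monotone objectives) by one short argument, with the algorithms unchanged and the ratios no worse. The argument uses the fact that joining a solution with a singleton can either insert or delete an element. The definition of $k$-submodularity then bounds both moves by the same marginal gain. The proof also closes a gap in the original analysis of RSTREAM.

## 1. Introduction

In $k$-submodular maximization under a size constraint (**M$k$SC**), one selects at most $B$ elements and gives each one of $k$ labels, so as to maximize a $k$-submodular function $f$. Examples include assigning topics to seed users in a social network and assigning sensor types to locations. Nguyen & Thai (2020) studied the case in which the elements arrive in a stream and $f$ is known only up to a factor $1\pm\epsilon$.

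Their main result consists of four theorems, each with its own comparison between the algorithm's solution and an optimum. The comparisons use several sequences of auxiliary solutions and a case analysis of every accepted element. A second telescoping argument then handles the rejected elements, and the noise factors are carried through every step.

**Our Contribution.** We replace these comparisons by one inequality that mentions no algorithm, noise or randomness.

- Lemma 1 bounds the optimum by marginal gains along the stream. Its proof repeats a single move, which handles accepted and rejected elements and both kinds of objective. The accumulated noise is bounded once, in (4).
- Both DSTREAM theorems follow by substituting the acceptance rule into Lemma 1.
- Both RSTREAM theorems follow from Lemma 1 and one numerical inequality. The original proof splits on whether the budget is exhausted, although this event depends on the random choices. We obtain a bound valid in every outcome before taking expectations.

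The proofs use no outside results.

**Organization.** Section 2 contains definitions, earlier work and the shared inequalities. Sections 3 and 4 treat DSTREAM and RSTREAM, and Section 5 concludes. Appendix A records how we read the original statements.

## 2. Preliminaries

### 2.1. Problem Definition

Let $k\ge2$, and let $V$ be a finite set, ordered by arrival. A **$k$-set** is a map $\mathbf x:V\to\{0,1,\dots,k\}$. Its support is the set of elements with a nonzero label, and $|\mathbf x|$ is the size of the support. We write $\mathbf 0$ for the empty $k$-set and $\langle e,i\rangle$ for the $k$-set containing only $e$, with label $i\in[k]$.

The meet $\mathbf x\sqcap\mathbf y$ keeps the labels on which $\mathbf x$ and $\mathbf y$ agree. The join $\mathbf x\sqcup\mathbf y$ keeps the labels of both, except that an element with two different nonzero labels is deleted. A function $f$ is **$k$-submodular** if, for all $\mathbf x,\mathbf y$,

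$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y).\tag{1}$$

For $\mathbf x(e)=0$, put $\Delta_{e,i}f(\mathbf x)=f(\mathbf x\sqcup\langle e,i\rangle)-f(\mathbf x)$. The function is **monotone** if all these gains are nonnegative.

**Definition 1 (Noisy M$k$SC).** Let $f$ be $k$-submodular with $f(\mathbf 0)=0$. We are given an integer $B\ge1$, a number $\epsilon\in[0,1)$, and an oracle for a function $F$ with $(1-\epsilon)f\le F\le(1+\epsilon)f$. The goal is to maximize $f(\mathbf x)$ subject to $|\mathbf x|\le B$.

Let $\mathbf o$ be an optimal solution. Throughout,

$$c=\begin{cases}1&f\text{ monotone},\\2&\text{otherwise},\end{cases}\qquad \rho=\frac{1+\epsilon}{1-\epsilon},\qquad K=1+B(\rho-1)=1+\frac{2\epsilon B}{1-\epsilon}.$$

The estimates $\underline F=F/(1+\epsilon)$ and $\overline F=F/(1-\epsilon)$ satisfy $\underline F\le f\le\overline F=\rho\underline F$.

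### 2.2. Related Work

**Maximizing $k$-submodular functions.** The standard analysis passes through hybrids of the optimum and the algorithm's solution. It is due to Ward & Živný (2016) and Iwata et al. (2016), following Buchbinder et al. (2012), and Ohsaka & Yoshida (2015) adapted it to size constraints. Each step is bounded by combining orthant submodularity with pairwise monotonicity, and recent work still proceeds this way (Chen et al., 2026). Overwriting labels by a repeated join, and sampling labels in proportion to a power of their gains, both appear in Iwata et al.

**Noisy optimization.** Zheng et al. (2021) analyze offline greedy under the same noise model. Telescoping sums like (4) occur in their work and in that of Nguyen and Thai.

**Streaming optimization.** Running a lazily maintained grid of thresholds is the method of Badanidiyuru et al. (2014). Pham et al. (2021) extend the two algorithms to knapsack constraints with an exact oracle, keeping the original auxiliary sequences and case analysis. Alaluf et al. (2020, Appendix A) describe a conditioning error in earlier work on submodular streaming, of the same kind as the one repaired here.

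The closest precursors of Lemma 1 are the arrival-order hybrids of Ward and Živný and of Spaeh et al. (2025). Our proof visits those hybrids backwards, and we do not claim that idea as new. What we add is the treatment of every step by the single inequality (2), the common derivation of the four theorems, and the charging argument of Section 4.

### 2.3. Two Inequalities for a Single Run

A **run** starts from $\mathbf 0$. While it holds fewer than $B$ elements, it either rejects each arriving element or adds it permanently with some label. Let $\mathbf s$ be its final solution, and let $\mathbf s_e$ be the restriction of $\mathbf s$ to the elements before $e$. The run is **full** if $|\mathbf s|=B$. Write $S$ and $O$ for the supports of $\mathbf s$ and $\mathbf o$.

**Lemma 1.** For each $e$ with $\mathbf s(e)\ne\mathbf o(e)$, let $q_e=\mathbf o(e)$ if $e\in O$, and otherwise choose $q_e\in\{1,2\}\setminus\{\mathbf s(e)\}$. Then

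$$f(\mathbf o)\le f(\mathbf s)+\sum_{e:\,\mathbf s(e)\ne\mathbf o(e)}\big(\mathbb 1[e\in O]+(c-1)\mathbb 1[e\in S]\big)\,\Delta_{e,q_e}f(\mathbf s_e).$$

*Proof.* Let $q\in[k]$. Suppose that $\mathbf y$ agrees with $\mathbf s$ before $e$ and that $\mathbf y(e)\ne q$. Then $\mathbf y$ and $\mathbf s_e\sqcup\langle e,q\rangle$ have meet $\mathbf s_e$ and join $\mathbf y\sqcup\langle e,q\rangle$, so (1) reads

$$f(\mathbf y\sqcup\langle e,q\rangle)-f(\mathbf y)\le\Delta_{e,q}f(\mathbf s_e).\tag{2}$$

Start from $\mathbf y=\mathbf s$ and visit the elements with $\mathbf s(e)\neq\mathbf o(e)$ from last to first. If $e\in S$, join $\mathbf y$ with $\langle e,q_e\rangle$, which deletes $e$. Then, if $e\in O$, join $\mathbf y$ with $\langle e,q_e\rangle$, which inserts $e$ with its optimal label. We end at $\mathbf o$. Every join obeys (2), and a deletion does not increase a monotone $f$. □

We call the term of $e$ in Lemma 1 its **cost**. The cost is $0$ if $\mathbf s(e)=\mathbf o(e)$.

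To account for noise, define

$$d_{e,i}=\overline F(\mathbf s_e\sqcup\langle e,i\rangle)-\underline F(\mathbf s_e)\ \ge\ \Delta_{e,i}f(\mathbf s_e).$$

Let $\mathbf 0=\mathbf s^0,\dots,\mathbf s^t=\mathbf s$ be the successive solutions of the run, and let $\Phi=\max_j f(\mathbf s^j)\ge0$. Then

$$\overline F(\mathbf s^j)-\underline F(\mathbf s^j)=(\rho-1)\underline F(\mathbf s^j)\le(\rho-1)\Phi.\tag{3}$$

Since $F(\mathbf 0)=0$, telescoping gives

$$W:=\sum_{e\in S}d_{e,\mathbf s(e)}=\underline F(\mathbf s)+\sum_{j=1}^t\big(\overline F(\mathbf s^j)-\underline F(\mathbf s^j)\big)\le K\Phi.\tag{4}$$

## 3. DSTREAM Algorithm

Both algorithms have parameters $\gamma>0$ and $M>1$. We first analyze one run whose threshold $\tau>0$ satisfies, for some $x>1$,

$$\frac{f(\mathbf o)}{1+\gamma}\le xB\tau\le f(\mathbf o).\tag{5}$$

We then show that such a run is performed for every $x\in(1,M]$. Our $\tau$ is the quantity $o/M$ of Nguyen and Thai.

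### 3.1. DSTREAM with known $f(\mathbf o)$

**Description.** When $e$ arrives, the run finds a label $i$ maximizing $F(\mathbf s_e\sqcup\langle e,i\rangle)$. It adds $\langle e,i\rangle$ if $\overline F(\mathbf s_e\sqcup\langle e,i\rangle)\ge(|\mathbf s_e|+1)\tau$.

**Proposition 1.** If (5) holds, then $f(\mathbf o)\le D(x)\,\Phi$, where

$$D(x)=\max\Big(\rho(1+\gamma)x,\ (c+1)K\frac{x}{x-1}\Big).$$

*Proof.* The rule maintains $\overline F(\mathbf s^j)\ge j\tau$. A full run therefore has $\rho\Phi\ge B\tau$, and (5) gives $f(\mathbf o)\le\rho(1+\gamma)x\,\Phi$.

Suppose the run is not full. For an accepted $e$ we have $d_{e,\mathbf s(e)}\ge\max_i\Delta_{e,i}f(\mathbf s_e)\ge0$. The last inequality follows from (1), because $\mathbf s_e\sqcup\langle e,1\rangle$ and $\mathbf s_e\sqcup\langle e,2\rangle$ have both meet and join equal to $\mathbf s_e$. So the accepted elements cost at most $cW$ in total.

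For a rejected $e$, every label $i$ has $\overline F(\mathbf s_e\sqcup\langle e,i\rangle)<(|\mathbf s_e|+1)\tau\le\overline F(\mathbf s_e)+\tau$. By (3), $d_{e,i}\le\tau+(\rho-1)\Phi$. At most $B$ rejected elements lie in $O$, so Lemma 1 and (4) give

$$f(\mathbf o)\le\Phi+cK\Phi+B\big(\tau+(\rho-1)\Phi\big)=(c+1)K\Phi+B\tau.$$

Now use $B\tau\le f(\mathbf o)/x$. □

### 3.2. DSTREAM without known $f(\mathbf o)$

**Description.** The algorithm maintains the largest singleton value $\mu$ of $F$ seen so far, starting from $\mu=0$. On each arrival it first updates $\mu$. It then passes the element to one run for each integer power $\tau$ of $1+\gamma$ in the window

$$\frac{\mu}{(1+\epsilon)(1+\gamma)BM}\le\tau\le u\mu,\tag{6}$$

where $u=\rho$. A run starts when its threshold enters the window and is discarded when the threshold leaves.

The output $\hat{\mathbf s}$ is the candidate with the largest $F$-value, or $\mathbf 0$ if there is none. For monotone $f$, the candidates are the final solutions of the surviving runs. Otherwise they are all the solutions $\mathbf s^j$ of those runs.

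**Theorem 1.** For every $x\in(1,M]$, DSTREAM satisfies $f(\mathbf o)\le\rho D(x)f(\hat{\mathbf s})$. It makes $O(|V|kN)$ queries and stores $O(BN)$ labeled elements, where

$$N=1+\log_{1+\gamma}\big(u(1+\epsilon)(1+\gamma)BM\big).$$

*Proof.* The window contains at most $N$ thresholds. Each run makes at most $k$ queries per arrival and stores at most $B$ labeled elements in order, with the values $F(\mathbf s^j)$. This gives the resource bounds.

If $f(\mathbf o)=0$, then $\mu$ stays $0$ and $\hat{\mathbf s}=\mathbf 0$. Otherwise choose a power $\tau$ of $1+\gamma$ satisfying (5). Since $\mu\le(1+\epsilon)f(\mathbf o)$ and $x\le M$, this threshold never falls below the window.

While $\tau$ is above the window, every singleton seen has $\overline F\le\mu/(1-\epsilon)\le u\mu<\tau$, so an empty run would have rejected it. The run with threshold $\tau$ thus behaves as if it had read the whole stream. It does start, since otherwise $\Phi=0$, contrary to Proposition 1.

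Some candidate $\mathbf z$ of this run has $f(\mathbf z)=\Phi$. Hence $\Phi\le\overline F(\mathbf z)\le\overline F(\hat{\mathbf s})\le\rho f(\hat{\mathbf s})$, and Proposition 1 finishes the proof. □

**The original bounds.** Theorems 1 and 2 of Nguyen and Thai state this ratio, minimized over $x$, with $(c+1)K$ replaced respectively by

$$\frac{2+4\epsilon B}{1-\epsilon}\qquad\text{and}\qquad\frac{3+4\epsilon+6\epsilon B+\epsilon^2+2\epsilon^2B}{(1-\epsilon)^2}.$$

These are at least $2K$ and $3K$, because $K\le(1+2\epsilon B)/(1-\epsilon)$. Also $N=O\big(\gamma^{-1}\log(\rho(1+\gamma)BM)\big)$, which gives their query and memory bounds.

## 4. RSTREAM Algorithm

**Description.** When $e$ arrives, a run with threshold $\tau$ forms $I=\{i:d_{e,i}\ge\tau\}$. If $I$ is empty, it rejects $e$. Otherwise it adds $e$ with a label $i\in I$ drawn with probability proportional to $d_{e,i}^{\,|I|-1}$.

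Thresholds and output are handled as in Section 3.2, now with

$$u=\frac{P}{(1-\epsilon^2)(1-\epsilon)},\qquad P=(1+\epsilon)^2+4\epsilon B.$$

For each threshold, RSTREAM also performs $\eta-1$ "denoising" runs that use smaller values in place of $\epsilon$. These only supply more candidates.

**Theorem 2.** For every $x\in(1,M]$, RSTREAM satisfies $f(\mathbf o)\le\rho R(x)\,\mathrm E[f(\hat{\mathbf s})]$, where

$$R(x)=\max\Big(K(1+\gamma)x,\ (1+cK)\frac{x}{x-1}\Big).$$

It makes $O(\eta|V|kN)$ queries and stores $O(\eta BN)$ labeled elements, with $N$ defined as in Theorem 1 for the present $u$.

The proof charges each accepted element at least $c\tau$, and also enough to cover its cost. The first property serves full runs and the second serves the others. For an accepted $e$ and a label $p\in[k]$, define

$$g_{e,p}=\begin{cases}\tau&\text{if }\mathbf s(e)=p,\\ \max(\tau,\ d_{e,p}-\tau/2)&\text{if }\mathbf s(e)\ne p.\end{cases}$$

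**Lemma 2.** Fix a history before $e$ for which $I\ne\emptyset$. For every $p\in[k]$, the draw of $\mathbf s(e)$ satisfies $\mathrm E[g_{e,p}]\le\mathrm E[d_{e,\mathbf s(e)}]$.

*Proof.* Write $d_i=d_{e,i}$, $n=|I|-1$ and $a=d_p-\tau/2$. If $a\le\tau$ or $I=\{p\}$, then $g_{e,p}=\tau\le d_{\mathbf s(e)}$.

Otherwise $p\in I$, $n\ge1$ and $d_p-\tau\ge a/2$. On $z\ge0$, the function $z^n(a-z)$ is largest at $z=na/(n+1)$. Therefore

$$\sum_{i\in I\setminus\{p\}}d_i^n(a-d_i)\le\Big(\frac n{n+1}\Big)^{n+1}a^{n+1}\le\frac{a^{n+1}}2\le d_p^n(d_p-\tau).$$

Rearrange and divide by $\sum_{i\in I}d_i^n$. □

*Proof of Theorem 2.* Consider a run satisfying (5). Give each accepted $e$ the charge

$$C_e=c\,g_{e,\mathbf o(e)}\ \ \text{if }e\in O,\qquad C_e=\sum_{p=1}^c g_{e,p}\ \ \text{if }e\notin O,$$

and let $C=\sum_{e\in S}C_e$. Whether $e$ is accepted is determined by the history before $e$. Summing Lemma 2 over the stream and applying (4) therefore gives

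$$\mathrm E[C]\le c\,\mathrm E[W]\le cK\,\mathrm E[\Phi].\tag{7}$$

If the run is full, then $C\ge cB\tau$ and $K\Phi\ge W\ge B\tau$. If it is not full, then:

- an element of $O\setminus S$ costs at most $\tau$;
- an element of $O\cap S$ costs at most $c(g_{e,\mathbf o(e)}+\tau/2)\le C_e+\tau$;
- an element of $S\setminus O$ costs at most $(c-1)(g_{e,q_e}+\tau/2)\le C_e$, since $q_e\in\{1,2\}$ and every $g_{e,p}\ge\tau$.

In that case Lemma 1 gives $f(\mathbf o)\le\Phi+C+B\tau$. So in every outcome,

$$\Phi+C\ \ge\ \min\Big((1+cK)\frac{B\tau}K,\ f(\mathbf o)-B\tau\Big)\ \ge\ (1+cK)\frac{f(\mathbf o)}{R(x)},$$

where the last step uses (5). Taking expectations and using (7) yields $f(\mathbf o)\le R(x)\,\mathrm E[\Phi]$.

The window (6) does not depend on the random choices. Again $u\ge1/(1-\epsilon)$, and an empty run rejects any element whose singletons all have $\overline F<\tau$. The proof of Theorem 1 therefore supplies a run satisfying (5) with $\Phi\le\rho f(\hat{\mathbf s})$ in every outcome. It also gives the resource bounds, multiplied by $\eta$. □

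**The original bounds.** Theorems 3 and 4 of Nguyen and Thai state the ratio $\rho A$, minimized over $x$, where

$$A=\max\Big(\frac{1+\epsilon+2\epsilon B}{1-\epsilon}(1+\gamma)x,\ \frac{b_c\,x}{x-1-c/k}\Big),$$

$$b_1=1+\Big(1-\frac1k\Big)\frac{P}{1-\epsilon^2},\qquad b_2=\rho^2+2\Big(1-\frac1k\Big)\frac{P}{(1-\epsilon)^2}.$$

Here $x$ must exceed $1+c/k$ (see Appendix A). The first entry gives $A\ge K(1+\gamma)x$. Since $P\ge(1-\epsilon^2)K$, we have $b_c\ge1+c(1-1/k)K$, and so

$$(x-1)A=\Big(x-1-\frac ck\Big)A+\frac ckA\ \ge\ b_cx+\frac ckKx\ \ge\ (1+cK)x.$$

Thus $R(x)\le A$, and both ratios follow. Also $N=O\big(\gamma^{-1}\log\frac{(1+\gamma)PBM}{(1-\epsilon)^2}\big)$, which gives their query and memory bounds.

## 5. Conclusion

The guarantees of DSTREAM and RSTREAM follow from one comparison inequality and one telescoping bound on the noise. Monotonicity affects only whether a deletion has a cost. For RSTREAM, charging every accepted element at least $c\tau$ removes the need to condition on the final solution size.

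## References

Alaluf, N., Ene, A., Feldman, M., Nguyen, H. L., and Suh, A. Optimal streaming algorithms for submodular maximization with cardinality constraints. In *ICALP*, 2020. arXiv:1911.12959.

Badanidiyuru, A., Mirzasoleiman, B., Karbasi, A., and Krause, A. Streaming submodular maximization: Massive data summarization on the fly. In *KDD*, pp. 671–680, 2014.

Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. A tight linear time (1/2)-approximation for unconstrained submodular maximization. In *FOCS*, 2012.

Chen, S., Chen, S., Gao, S., Jiang, Z., Wang, C., and Yang, W. Beyond 1/3-approximation: Random greedy for constrained $k$-submodular maximization. arXiv:2609.15677, 2026.

Iwata, S., Tanigawa, S., and Yoshida, Y. Improved approximation algorithms for $k$-submodular function maximization. In *SODA*, pp. 404–413, 2016.

Nguyen, L. N. and Thai, M. T. Streaming $k$-submodular maximization under noise subject to size constraint. In *ICML*, PMLR 119, pp. 7338–7347, 2020.

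Ohsaka, N. and Yoshida, Y. Monotone $k$-submodular function maximization with size constraints. In *NIPS*, pp. 694–702, 2015.

Pham, C. V., Vu, Q. C., Ha, D. K. T., and Nguyen, T. T. Streaming algorithms for budgeted $k$-submodular maximization problem. arXiv:2109.08863, 2021.

Spaeh, F., Ene, A., and Nguyen, H. L. Online and streaming algorithms for constrained $k$-submodular maximization. In *AAAI*, 2025. arXiv:2305.16013.

Ward, J. and Živný, S. Maximizing $k$-submodular functions and beyond. *ACM Transactions on Algorithms*, 12(4):47, 2016.

Zheng, L., Chan, H., Loukides, G., and Li, M. Maximizing approximately $k$-submodular functions. arXiv:2101.07157, 2021.

## A. Notes on the Original Statements

The proofs above do not depend on this appendix.

**Conventions.** We let the exponent of $1+\gamma$ range over all integers, since restricting it to nonnegative integers presupposes a scaling of $f$. The return line of the original RSTREAM prints $i<t$ for the candidate prefixes. We read $i\le t$, as the original proof does. Writing $1/\log(1+\gamma)$ as $O(1/\gamma)$ assumes that $\gamma$ is bounded, both here and there.

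The two examples below have $k=B=2$ and $\epsilon=0$. Their objectives are coverage functions, which are monotone. They satisfy (1) because a point covered by the meet is covered by both $k$-sets, and a point covered by the join is covered by at least one.

**The range of $x$.** The original RSTREAM theorems print the range $(1,M]$. The second entry $\beta(x)$ of $A$ is negative for $x<1+c/k$, and the original derivation divides by $x-1-c/k$. These values must be excluded.

To see this, stream the sets $\{1,2\},\{1,3\},\{2,4\}$, and let $f$ be the size of the union regardless of labels. The optimum is $4$. Every nonempty run takes the first set and reaches at most $3$. Yet $x=1.1$ and $\gamma=0.1$ would give $A=1.21<4/3$. Theorem 2 above holds on all of $(1,M]$.

**Conditioning on the solution size.** Lemma 2 of Nguyen and Thai asserts that $\beta(M)\,\mathrm E[f(\mathbf s)]\ge f(\mathbf o)$ if $|\mathbf s|<B$. If the hypothesis means "with probability one", their case split omits runs that are only sometimes full. If the expectation is conditional, the assertion fails.

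For an example, stream $e_1$ and then $e_2$. Let $\langle e_1,1\rangle$ cover a point of weight $5$, and let $\langle e_1,2\rangle$, $\langle e_2,1\rangle$ and $\langle e_2,2\rangle$ all cover a second point of weight $1$. With $M=3$ and $\tau=1$, we have $f(\mathbf o)=6=MB\tau$ and $\beta(M)=3$. The run ends with $|\mathbf s|<B$ exactly when $e_1$ receives label $2$, which has probability $1/6$. In that event $f(\mathbf s)=1$, and $3\cdot1<6$.
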